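# Covert Semantics One Frame at a Time: Joint Source-Channel Coding with a Local Decoder and a Short Key

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study covert transmission of $k$ i.i.d. source symbols over a binary-input discrete memoryless channel in the square-root regime. Each channel output may influence only $m$ consecutive reconstruction symbols, where $1\ll m\ll k$. If the channel favors the receiver, neither this restriction nor the absence of a secret key costs anything by itself. Together they do. Let $\kappa$ be the key length plus the divergence allowed at the warden. We prove that only trivial distortions are attainable when $m=o(\ln(k/\kappa))$, whatever the encoder. If the receiver's advantage satisfies two explicit inequalities, and the key is absent or not very short, we determine the optimal distortion exactly as a function of $\lim m^{-1}\ln(k/\kappa)$. An example shows that the first inequality cannot be weakened. For lossless frame-by-frame decoding at capacity, we find the exact threshold on every channel that favors the receiver. The converses rest on a reverse data-processing inequality.

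**Index Terms**—Covert Communication, Joint Source-Channel Coding, Secret Key, Local Decoding

## I. Introduction

A semantic receiver usually handles one item at a time. It reconstructs the features of an image from the channel outputs assigned to that image, and then moves on. Without a security constraint this is harmless, because frames of $m$ source symbols approach the optimal expected distortion however slowly $m$ grows.

Covert communication requires in addition that a warden cannot detect the transmission. This limits the throughput to the order of $\sqrt n$ nats in $n$ channel uses [2]–[4]. Bounhar, Sarkiss and Wigger [1] found the optimal distortion of covert joint source-channel coding (JSCC) with a large secret key and an unrestricted decoder. They remark that the key can be dropped when the receiver has the better channel, as in data communication [3], [5], and they ask for the minimum key. For data and unrestricted decoders, they characterize the tradeoff between key and rate in [6]. The neural receiver in the experiments of [1], however, decodes each image separately.

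In this work, we determine how far the theorem of [1] extends to such local decoders. The closest earlier result is due to Zhang, Bakshi and Jaggi [7]. They built keyless covert codes for binary symmetric channels from inner codes of length $\Theta(\sqrt n\log n)$, each carrying $\Theta(\log n)$ bits. We know of no converse for this length. We show that a local decoder needs the logarithm for every code, and we find its exact coefficient for a class of channels.

Our contributions, all for binary-input discrete memoryless channels, are as follows.

- We bound the optimal distortion in terms of the decoder's span and the key length. The bounds coincide when the receiver's channel is sufficiently better than the warden's (Theorem 1).
- For lossless frame-by-frame decoding at capacity, we obtain the exact threshold under any positive advantage of the receiver (Theorem 2).
- We construct a code that beats the formula of Theorem 1 as soon as its first channel condition fails (Proposition 1).
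- We extend the logarithmic lower bound to sparsely connected decoders and to recurrent decoders (Proposition 2).

Our codes use pulse-position modulation as in Bloch and Guha [8], and a soft-covering bound in the manner of Hayashi [9]. The soft-covering exponent is known to be tight for random codes [10]. The main contribution here is a converse for all codes. Its receiver-side step is a truncated second-moment argument, a technique from detection theory (see, e.g., [11]).

## II. Information-Theoretic Approach

### A. Notation

Logarithms are natural. We write $\mathbb D$ for the Kullback-Leibler divergence and
$$\mathbb D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\sum_z P(z)^\alpha Q(z)^{1-\alpha}$$
for the Rényi divergence. A binary word $x$ is identified with the set of its ones, which we call *pulses*. Thus $|x|$ is its weight.

### B. Problem statement

The source $U^k$ is i.i.d. $P_U$. All alphabets are finite, the distortion measure $d$ is nonnegative and bounded, and every source symbol has a reconstruction of zero distortion. Let $D(R)$ be the distortion-rate function [12]. It is convex and continuous, and $D(0)$ is the *trivial* distortion, attainable without communication.

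An input $x\in\{0,1\}$ produces an output of law $P_x$ at the receiver and of law $Q_x$ at the warden. We assume $P_1\ll P_0$, $Q_1\ll Q_0$, $P_1\ne P_0$ and $Q_1\neq Q_0$.

The transmitter and the receiver share a key $S$, uniform on $\mathcal S$ and independent of $U^k$. The input $X^n$ is an arbitrary function of $U^k$, $S$ and private randomness. Covertness requires, for all large $n$,
$$\mathbb D(P_{Z^n}\|Q_0^{\otimes n})\le\delta_n. \tag{1}$$
We work in the square-root regime of [1]:
$$\delta_n\to0,\qquad k\to\infty,\qquad \frac{\sqrt{n\delta_n}}{k}\to\gamma\in(0,\infty).$$
We also assume $\ln(1/\delta_n)=O(\ln k)$.

**Definition 1.** A decoder has *span* $m$ if there are intervals $F_1,\dots,F_n\subseteq\{1,\dots,k\}$, each of at most $m$ indices, such that each $\widehat U_i$ is a function of $S$ and $\{Y_j:i\in F_j\}$. The intervals may depend on the key. It is a *frame decoder* if the source is cut into consecutive frames of $m$ symbols and each $F_j$ lies in one frame.

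Sliding-window decoders are covered by this definition, as is any interleaving of the channel uses.

Fix sequences $m$ and $|\mathcal S|$ with $m\to\infty$ and $m/k\to0$. Let $D^*$ be the infimum of
$$\limsup_{n\to\infty}\frac1k\sum_{i=1}^k\mathbb E\,d(U_i,\widehat U_i)$$
over all code sequences that satisfy (1) and have span $m$. Our results depend on the span and the key through
$$\kappa_n=\delta_n+\ln|\mathcal S|,\qquad \Delta=\lim_{n\to\infty}\frac1m\max\Big\{0,\ln\frac{k}{\kappa_n}\Big\}\in[0,\infty].$$
We assume that this limit exists. For achievability only, we exclude very short keys by assuming
$$|\mathcal S|=1\ \text{ for all } n,\qquad\text{or}\qquad \frac{\ln|\mathcal S|}{\ln(1/\delta_n)}\to\infty. \tag{2}$$

### C. Information-Theoretic Results

Put
$$d_Y=\mathbb D(P_1\|P_0),\quad d_Z=\mathbb D(Q_1\|Q_0),\quad \chi=\chi^2(Q_1\|Q_0),\quad \rho=\gamma\sqrt{2/\chi}.$$
Covertness allows $\rho$ pulses per source symbol, and $\rho d_Y$ is the quantity $\gamma C_{\rm covert}$ of [1]. By [1, Theorem 1], the optimal distortion with a large key and an unrestricted decoder is $D(\rho d_Y)$. We say that the channel *favors the receiver* if $d_Y>d_Z$.

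Let $Q_2$ be the distribution proportional to $Q_1^2/Q_0$, and set
$$a=\mathbb D_2(Q_1\|Q_0),\qquad b=\mathbb D_{1/2}(P_1\|P_0),\qquad c=\max\{d_Z,\mathbb D(Q_2\|Q_1)\}.$$
Define the exponents
$$E^-=\max_{0\le\tau\le1}\tau\big(d_Y-\mathbb D_{1+\tau}(Q_1\|Q_0)\big),\qquad E^+=\max\{d_Y-\min(a,b),\ c\}.$$
Note that $E^->0$ exactly when $d_Y>d_Z$. Finally, let
$$\theta(E)=\min\{1,\rho E/\Delta\},\qquad \Phi(\theta)=(1-\theta)D(0)+\theta D(\rho d_Y/\theta),$$
with $\Phi(0)=D(0)$. Thus $\Phi(\theta)$ is the distortion obtained by spending the whole covert capacity on a fraction $\theta$ of the source. It is continuous on $[0,1]$, and nonincreasing because $D$ is convex.

**Theorem 1.**

1) If $d_Y>d_Z$ and (2) holds, then $D^*\le\Phi(\theta(E^-))$. Frame decoders suffice.

2) For every channel and key size, $D^*\ge\Phi(\theta(E^+))$. In particular, $D^*=D(0)$ when $\Delta=\infty$.

3) If (2) holds and
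$$b\ge a,\qquad d_Y-a\ge c, \tag{3}$$
then
$$D^*=\Phi(\theta(E)),\qquad E=\mathbb D(P_1\|P_0)-\mathbb D_2(Q_1\|Q_0). \tag{4}$$

Since $d_Y\ge b$, Condition (3) holds whenever $b\ge a+c$. For a given warden, it therefore holds for all sufficiently good receivers.

To interpret Result 3), suppose that $D(\cdot)$ is not affine on any interval $[0,R]$ with $R>\rho d_Y$. A nonconstant binary source with Hamming distortion is an example. Then $\Phi(\theta)>\Phi(1)$ for $\theta<1$, so the distortion of [1] is attainable if and only if $\Delta\le\rho E$. This gives two thresholds.

- Without a key, the least span is
$$m=(1+o(1))\,\frac{\ln(n/\delta_n)}{2\rho E}.$$
- For a span $m\le(1-\epsilon)\ln k/(\rho E)$, the least key length is
$$\ln|\mathcal S|=k\,e^{-(\rho E+o(1))m}.$$

In particular, a span of $o(\ln n)$ requires $k^{1-o(1)}$ nats of key, although an unrestricted decoder requires none.

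*Proof of Theorem 1:* Result 2) is proved in Appendix A. Under (3), we have $d_Y>a\ge d_Z$ and $E^-\ge d_Y-a=E^+$. Result 3) thus follows from Results 1) and 2).

We prove Result 1) in a more general form, which Section III also uses. For integers $r,t\ge1$, divide $rt$ positions into $t$ sets of size $r$, and send pulses on one uniformly chosen set. Let $P^{(r,t)}$ and $Q^{(r,t)}$ be the two output laws. For $\tau\in(0,1]$, put
$$d'=\frac1r\mathbb D(P^{(r,t)}\|P_0^{\otimes rt}),\qquad a'=\frac1r\mathbb D_{1+\tau}(Q^{(r,t)}\|Q_0^{\otimes rt}).$$
We claim that under (2), for every $\theta\in(0,1]$,
$$\theta\Delta<\rho\tau(d'-a')\quad\Longrightarrow\quad D^*\le(1-\theta)D(0)+\theta D(\rho d'/\theta). \tag{5}$$
For finite $\Delta$, Result 1) follows by taking $r=t=1$, optimizing $\tau$ and letting $\theta\uparrow\theta(E^-)$. For $\Delta=\infty$ it is trivial.

*Code construction.* Choose $\rho'<\rho$ and $R<\rho'd'/\theta$, arbitrarily close to these bounds, such that
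$$\tau(R-\rho'a'/\theta)>\Delta. \tag{6}$$
We describe $B=\lfloor\theta k/m\rfloor$ frames and reconstruct the remaining symbols by the best constant.

Quantize each described frame to $M=\lceil e^{mR}\rceil$ points, with expected distortion $D(R)+o(1)$ [12]. Using private randomness, split a point of probability $p$ into $\lceil pM\rceil$ equally likely labels. There are at most $2M$ labels, each of probability at most $1/M$.

Each frame receives $w=r\lfloor\rho'm/(\theta r)\rfloor$ slots of $h=\lfloor n/(Bw)\rfloor$ channel uses. Then $h\to\infty$ and $w/h\to0$. Group the slots into cells of $r$ slots. A *candidate* for a cell consists of one uniformly random position in each of its slots. A codeword consists of $t$ independent candidates for every cell.

Draw codewords independently for all keys, frames and labels. To send a codeword, the transmitter privately picks one candidate in each cell, uniformly, and places pulses there.

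For a codeword $C$, let $\Lambda_C$ and $L_C$ be the output densities at the receiver and the warden, relative to silence. Let $\bar\Lambda$ and $\bar L$ be their averages over $C$. With $\lambda=Q_1/Q_0$, the density $\bar L$ is a product over slots of the averages $h^{-1}\sum_j\lambda(z_j)$.

*Reliability.* Fix $R'$ with $R<R'<\rho'd'/\theta$. The receiver looks for a unique label whose codeword has $\ln\Lambda_C(Y)>mR'$.

For the transmitted codeword, $\ln\Lambda_C(Y)$ is a sum of $w/r$ i.i.d. terms, bounded uniformly in $h$. Their mean tends to $rd'$, because the candidates of a cell are disjoint with probability tending to one. This codeword therefore passes with probability $1-o(1)$.

Any other codeword $C'$ satisfies
$$\mathbb E\Lambda_{C'}(Y)=\mathbb E\bar\Lambda(Y)=\big(1+\chi^2(P_1\|P_0)/h\big)^w\to1.$$
By Markov's inequality and the union bound, the frame error probability is at most $o(1)+O(Me^{-mR'})=o(1)$.

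*Covertness.* Write the divergence in (1) as the expected logarithm of the output density. Apply Jensen's inequality to all codewords except the transmitted ones, $C_1,\dots,C_B$. With $Z_f$ the warden's output in frame $f$, this gives
$$\mathbb E\,\mathbb D(P_{Z^n}\|Q_0^{\otimes n})\le B\,\mathbb E\ln\bar L(Z_1)+\mathbb E\ln\Big(1+\frac{\prod_f(1+\xi_f)-1}{|\mathcal S|}\Big), \tag{7}$$
where the variables $\xi_f=L_{C_f}(Z_f)/(M\bar L(Z_f))$ are i.i.d.

For $x\ge0$ we have $x\ln x\le(x-1)+\frac12(x-1)^2+\frac12|x-1|^3$. Each slot thus contributes at most $\chi/(2h)+O(h^{-3/2})$ to the first term of (7). That term is at most $((\rho'/\rho)^2+o(1))\delta_n$.

For the second term, use $\ln(1+x)\le x^\tau/\tau$ and
$$\Big(\prod_f(1+\xi_f)-1\Big)^\tau\le\prod_f(1+\xi_f^\tau)-1.$$
The second term is then at most
$$\frac{\exp(B\,\mathbb E\xi_1^\tau)-1}{\tau|\mathcal S|^\tau}. \tag{8}$$

The expectation of $(L_C/\bar L)^\tau$ factors over cells. In a cell, the numerator is bounded. Each slot average in the denominator is at least a constant times $1/h$, because the slot contains a pulse. For any fixed $\eta>0$, Hoeffding's inequality shows that this average exceeds $1-\eta$ except with probability $e^{-\Omega(h)}$. Each cell therefore contributes at most $e^{\tau ra'}+o(1)$. By (6),
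$$B\,\mathbb E\xi_1^\tau\le k\,e^{-m\tau(R-\rho'a'/\theta)+o(m)}=o(\kappa_n).$$
If $|\mathcal S|=1$, then (8) is $o(\delta_n)$. In the other case of (2), it is at most $|\mathcal S|^{-\tau+o(1)}=o(\delta_n)$.

By Markov's inequality, the random code satisfies (1) with probability bounded away from zero. Its average frame error probability is $o(1)$ with probability tending to one. Some code has both properties, which proves (5). ∎

*Remark.* If $t=1$ and $R<H(U)$, the encoder can be deterministic, as in [1]. Remain silent on source frames of probability above $1/M$, whose total probability is $o(1)$. Within each quantization region, merge the other frames into labels of probability between $1/M$ and $2/M$, with at most one smaller label left over. There are still at most $2M$ labels. Silence does not increase the first term of (7), by convexity, and $\xi_f$ grows by at most a factor $2+o(1)$.

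## III. Beyond the Exact Formula: Other Channels and Decoders

### A. Lossless Frame-by-Frame Decoding

When a frame must be recovered losslessly at capacity, the exponent $E^-$ is exact without Condition (3).

**Theorem 2.** Let $d$ be the Hamming distortion, and suppose that $H(U)=\rho d_Y$, $d_Y>d_Z$ and (2) holds. Frame decoders attain arbitrarily small distortion if and only if $\Delta\le\rho E^-$.

*Proof:* Achievability is Result 1) of Theorem 1. The converse is proved in Appendix B. ∎

### B. A Code That Beats the Formula

One might expect $E^-$ to be exact in Theorem 1 for all channels. It is not. Given the second inequality in (3), the first is necessary for (4) to hold at every $\Delta$.

**Proposition 1.** Suppose that (2) holds, $D(0)>0$ and $d_Y-a\ge c$, but $b<a$. Then $E^-=d_Y-a$, and $D^*<\Phi(\theta(E^-))$ for all sufficiently large finite $\Delta$.

*Proof:* The function maximized in $E^-$ is concave. Its derivative at $\tau=1$ is $d_Y-a-\mathbb D(Q_2\|Q_1)\ge0$, so $E^-=d_Y-a$.

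Use (5) with $t=2$ and $\tau=1$. Let $V$ indicate which of the two sets is sent, and let $Y\sim P^{(r,2)}$ be the receiver's output. Then
$$rd'=rd_Y-\ln2+H(V|Y),\qquad ra'=\ln\frac{e^{ra}+1}{2}.$$
Consequently,
$$r(d'-a')=rE^-+H(V|Y)-\ln(1+e^{-ra}).$$

The entropy $H(V|Y)$ is at least the minimum error probability in guessing $V$. Guessing $V$ is a test between $P_1\times P_0$ and $P_0\times P_1$ from $r$ samples. By symmetry, their Chernoff information is attained at parameter $1/2$ and equals $b$. Chernoff's theorem [12] gives $H(V|Y)\ge e^{-rb-o(r)}$.

Since $b<a$, some $r$ gives $E':=d'-a'>E^-$. For $\Delta\ge\max\{\rho E',H(U)E'/d'\}$, let $\theta\uparrow\rho E'/\Delta$ in (5). We obtain
$$D^*\le(1-\rho E'/\Delta)D(0)<(1-\rho E^-/\Delta)D(0)\le\Phi(\theta(E^-)).\qquad∎$$

### C. Sparse and Recurrent Decoders

The logarithmic lower bound also applies to two other architectures.

A decoder has *fan-out* $m$ if it satisfies Definition 1 with arbitrary sets $F_j$ of size at most $m$.

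A *recurrent* decoder cuts $Y^n$ into $k$ fixed consecutive segments. At step $i$, it computes $\widehat U_i$ and a new state from $S$, the old state and segment $i$. Its *memory* is the logarithm of the number of states.

**Proposition 2.** Suppose that $\omega_n:=\ln(k/\kappa_n)\to\infty$. Decoders of fan-out $o(\omega_n)$, and recurrent decoders of memory $o(\omega_n)$, cannot attain a distortion below $D(0)$.

The proof is in Appendix A.

### D. Numerical Results

Table I evaluates the exponents for binary symmetric channels, with crossover probability $p$ at the receiver and $0.3$ at the warden. Here $a\approx0.566$ and $c\approx0.339$. For $p<1/2$, Condition (3) holds exactly when $p\le\frac12-\frac{2}{\sqrt{37}}\approx0.171$. Proposition 1 applies at $p=0.18$.

| $p$ | $d_Y$ | $b$ | $E^-$ | $E^+$ |
|---|---|---|---|---|
| 0.05 | 2.650 | 1.661 | 2.084 | 2.084 |
| 0.10 | 1.758 | 1.022 | 1.191 | 1.191 |
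| 0.15 | 1.214 | 0.673 | 0.648 | 0.648 |
| 0.18 | 0.970 | 0.527 | 0.404 | 0.444 |
| 0.20 | 0.832 | 0.446 | 0.265 | 0.385 |

*Table I: Exponents in nats per pulse.*

## IV. Summary and Discussion

A better channel at the receiver removes the need for a secret key only if the decoder's span is at least logarithmic. Under (2) and (3), we determined the exact tradeoff between span, key length and distortion. For lossless frame decoding at capacity, we determined the threshold whenever the channel favors the receiver.

Outside (3), Theorem 1 gives only bounds. Proposition 1 shows that closing the gap requires codes better than the usual random ensemble. We have not treated real-valued inputs, and so our results do not cover the Gaussian channel used in the experiments of [1].

## Appendix A: Information-Theoretic Converse Proof

We first show that a small divergence at the warden makes overlaps between independent codewords rare. We then show that, without such overlaps, the receiver cannot distinguish light codewords from silence.

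### 1) A reverse data-processing inequality

In the next two lemmas, $X$ has an arbitrary law $\nu$ on $\{0,1\}^N$. Its outputs are $Y$ and $Z$, and $K=\mathbb D(P_Z\|Q_0^{\otimes N})$. We write $\mathbb E_0$ for expectation under the all-zero input. No constant depends on $N$ or $\nu$.

**Lemma 1.** Let $\tilde Q$ have the same support as $Q_1$, and put $\tilde a=\mathbb E_{\tilde Q}\ln\frac{Q_1^2}{Q_0\tilde Q}$. There is a constant $C$ with the following property. For all $w\ge1$ and $\beta\ge0$, there is a set $\mathcal G$ of words such that
$$\nu(\mathcal G^c)\le Ke^{\beta+C\sqrt w},\qquad \sum\nu(x)\nu(x')e^{\tilde a|x\cap x'|}\le Ke^{C\sqrt w}. \tag{9}$$
The sum is over all pairs with $x\in\mathcal G$, $|x'|\le w$, $x\cap x'\ne\emptyset$ and
$$|x\cap x'|\,\mathbb D(\tilde Q\|Q_1)+|x'\setminus x|\,d_Z\le\beta. \tag{10}$$

*Proof:* Let $L_{x,j}=\prod_{i\in x,\,i\le j}\lambda(Z_i)$, where $\lambda=Q_1/Q_0$. Then $L_j=\sum_x\nu(x)L_{x,j}$ is the density of $Z^j$ relative to silence.

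Put $\mathcal B=\{\max_jL_j>2\}$, $p=P_Z(\mathcal B)$ and $q=Q_0^{\otimes N}(\mathcal B)$. Splitting $\mathcal B$ by the first time at which $L_j>2$ gives $q\le p/2$. By data processing,
$$K\ge p\ln(p/q)-p+q\ge p(\ln2-\tfrac12)\ge p/6.$$

Choose $\sigma>0$ such that $\sigma^2$ bounds the variance of $\ln\lambda$ under $Q_1$, and the variances of $\ln(\tilde Q/Q_1)$ and $\ln(Q_1^2/(Q_0\tilde Q))$ under $\tilde Q$. Let $Q_x$ be the law of $Z$ given $X=x$, and define
$$\mathcal G=\{x:Q_x(\mathcal B)\le\tfrac14e^{-\beta-2\sigma\sqrt w}\}.$$
Markov's inequality gives the first bound in (9).

Next, let
$$p_j=\Pr(X_j=1|Z^{j-1})=\frac{\sum_{x\ni j}\nu(x)L_{x,j-1}}{L_{j-1}},$$
and let $v=\|Q_1-Q_0\|_1$. The chain rule and Pinsker's inequality give
$$K\ge\frac{v^2}2\sum_j\mathbb E p_j^2\ge\frac{v^2}4\sum_j\sum_{x,x'\ni j}\nu(x)\nu(x')\,\mathbb E_0\big[L_{x,j-1}L_{x',j-1}\mathbf 1\{L_{j-1}\le2\}\big]. \tag{11}$$
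All terms are nonnegative. We keep only the pairs in (9), and for each pair only $j=\max(x\cap x')$.

For such a pair, let $\mathsf R$ be the product law that equals $\tilde Q$ on $x\cap x'$, $Q_1$ on $x\triangle x'$ and $Q_0$ elsewhere. Under $\mathsf R$, the variable $\ln(d\mathsf R/dQ_x)$ has variance at most $\sigma^2w$. By (10), its mean is at most $\beta$. Chebyshev's inequality gives
$$\mathsf R(\mathcal B)\le\tfrac14+e^{\beta+2\sigma\sqrt w}Q_x(\mathcal B)\le\tfrac12.$$
The expectation in (11) equals
$$\mathbb E_{\mathsf R}\Big[\mathbf 1\{L_{j-1}\le2\}\prod_{i\in x\cap x',\,i<j}\frac{Q_1^2}{Q_0\tilde Q}(Z_i)\Big].$$
By Chebyshev's inequality again, the product is at least $\exp(\tilde a(|x\cap x'|-1)-2\sigma\sqrt w)$ with probability at least $3/4$. With probability at least $1/4$, this holds and $\mathcal B$ does not occur. Substituting in (11) proves the second bound in (9). ∎

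**Lemma 2.** For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. Let $V$ take values in a finite set $\mathcal V$, and let $V-X-Y$ be a Markov chain. If $w\ge1$ and
$$|\mathcal V|\,K\le e^{-wE^+-C_\epsilon\sqrt w},$$
then
$$\sum_{v,y}\Big|\Pr(V=v,|X|\le w,Y=y)-\Pr(V=v,|X|\le w)P_0^{\otimes N}(y)\Big|\le\epsilon. \tag{12}$$

*Proof:* Apply Lemma 1 with $\tilde Q=Q_2$ and $\beta=cw$. Then $\tilde a=a$, and (10) holds whenever $|x'|\le w$. Words outside $\mathcal G$ contribute at most $2Ke^{cw+C\sqrt w}$ to (12).

Put
$$\mu_v(x)=\Pr(V=v,X=x)\,\mathbf 1\{x\in\mathcal G,\ |x|\le w\},\qquad \Lambda_x=\prod_{i\in x}\frac{P_1}{P_0}(Y_i).$$
The remaining contribution is $\sum_v\mathbb E_0|\sum_x\mu_v(x)(\Lambda_x-1)|$.

For $\zeta>0$, define
$$T_x=e^{d_Y|x|+\zeta\sqrt w},\qquad f_x=\Lambda_x\mathbf 1\{\Lambda_x\le T_x\}.$$
Let $\sigma_Y^2$ be the variance of $\ln(P_1/P_0)$ under $P_1$. Chebyshev's inequality gives $\mathbb E_0(\Lambda_x-f_x)\le\sigma_Y^2/\zeta^2$. Replacing $\Lambda_x-1$ by $f_x-\mathbb E_0f_x$ thus costs at most $2\sigma_Y^2/\zeta^2$.

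If $x$ and $x'$ are disjoint, then $f_x$ and $f_{x'}$ are independent under silence. Otherwise, $f_x\le\sqrt{T_x\Lambda_x}$ gives
$$\mathrm{Cov}_0(f_x,f_{x'})\le\sqrt{T_xT_{x'}}\;e^{-b|x\triangle x'|/2}\le e^{(d_Y-\min(a,b))w+\zeta\sqrt w}\,e^{a|x\cap x'|}.$$
The last step uses $|x\triangle x'|=|x|+|x'|-2|x\cap x'|$ and $\min(a,b)\le b\le d_Y$.

Since $\sum_v\mu_v(x)\mu_v(x')\le\nu(x)\nu(x')$, Lemma 1 yields
$$\sum_v\mathrm{Var}_0\Big(\sum_x\mu_v(x)f_x\Big)\le Ke^{wE^++(C+\zeta)\sqrt w}.$$
By the Cauchy-Schwarz inequality, the left side of (12) is at most
$$2Ke^{wE^++C\sqrt w}+\frac{2\sigma_Y^2}{\zeta^2}+\Big(|\mathcal V|Ke^{wE^++(C+\zeta)\sqrt w}\Big)^{1/2}.$$
Choose first $\zeta$ and then $C_\epsilon$ large enough. ∎

### 2) Three standard bounds

Let $\bar\alpha=\mathbb E|X^n|/n$. As in [1], [3], [4], the chain rule and convexity give
$$\delta_n\ge n\,\mathbb D\big(\bar\alpha Q_1+(1-\bar\alpha)Q_0\,\|\,Q_0\big).$$
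Hence $\bar\alpha\to0$, and the right side equals $n\bar\alpha^2(\chi+o(1))/2$. It follows that
$$\mathbb E|X^n|\le(\rho+o(1))k. \tag{13}$$

For any input law on any set of positions, comparison with the silent output law gives
$$I(X;Y)\le d_Y\,\mathbb E|X|. \tag{14}$$

Finally, for each key $s$, let $W_\ell$ be sets of positions such that each position belongs to at most $L$ of them. Let $K(s,\ell)$ be the divergence from silence of $Z_{W_\ell}$ given $S=s$. By the chain rule and convexity,
$$K(s,\ell)\le\sum_{j\in W_\ell}\mathbb E\big[\mathbb D(P_{Z_j|Z^{j-1},S=s}\|Q_0)\,\big|\,S=s\big].$$
Summing over $\ell$ and averaging over the key gives
$$\sum_\ell\mathbb EK(S,\ell)\le L\big(\mathbb D(P_{Z^n}\|Q_0^{\otimes n})+I(S;Z^n)\big)\le L\kappa_n. \tag{15}$$

### 3) Proof of Result 2) of Theorem 1

By (13) and (14),
$$I(U^k;S,Y^n)\le k(\rho d_Y+o(1)). \tag{16}$$
The usual rate-distortion converse then settles the case $\Delta=0$. Assume $\Delta>0$, and fix $0<\Delta'<\Delta''<\Delta$.

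Cut the source into $J=\lfloor k/g\rfloor$ consecutive groups of $g=\lceil\sqrt m\rceil$ symbols, ignoring the $o(k)$ symbols left over. Let $W_\ell$ contain the positions $j$ for which $F_j$ meets group $\ell$. Each position belongs to at most $L=\lceil m/g\rceil+1$ of these sets, and $L/J=(1+o(1))m/k$.

Put $w=m\Delta'/E^+$ and $A_\ell=\mathbf 1\{|X_{W_\ell}|>w\}$. By (13) and Markov's inequality,
$$\frac1J\sum_\ell\Pr(A_\ell=1)\le\frac{L\,\mathbb E|X^n|}{Jw}\le\frac{\rho E^+}{\Delta'}+o(1). \tag{17}$$

By (15), all but a vanishing fraction of the pairs $(s,\ell)$ satisfy $K(s,\ell)\le e^{-m\Delta''}$. For such a pair and each $i$ in group $\ell$, apply Lemma 2 to $X_{W_\ell}$ given $S=s$, with $V=U_i$. Its hypothesis holds for every fixed $\epsilon$ once $n$ is large.

On the event $A_\ell=0$, we may therefore replace $Y_{W_\ell}$ by independent noise, at a cost $o(1)$ in expected distortion. Fixing the best realization of that noise replaces $\widehat U_i$ on this event by a constant $\bar U_i(s)$. For the other pairs $(s,\ell)$, choose $\bar U_i(s)$ arbitrarily.

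Let $\tilde U_i=\widehat U_i$ if $A_\ell=1$, and $\tilde U_i=\bar U_i(S)$ if $A_\ell=0$. The average distortion of $\tilde U$ exceeds that of $\widehat U$ by at most $o(1)$. Moreover, $H(A^J)\le J\ln2=o(k)$.

Let $(U,A,\bar U,\tilde U)$ denote these variables at a uniformly random source index. Independence of the source symbols and (16) give
$$I(U;A,\tilde U)\le\rho d_Y+o(1),\qquad I(U;A,\bar U)=o(1).$$
Pass to a subsequence along which their joint law converges. In the limit, put $\theta=\Pr(A=1)$.

The symbol $U$ is now independent of $(A,\bar U)$. Hence the distortion given $A=0$ is at least $D(0)$. Given $A=1$, the symbol $U$ has law $P_U$, and $\theta I(U;\tilde U|A=1)\le\rho d_Y$. The total distortion is thus at least $\Phi(\theta)$.

By (17), $\theta\le\min\{1,\rho E^+/\Delta'\}$. Since $\Phi$ is nonincreasing and continuous, letting $\Delta'\uparrow\Delta$ completes the proof. ∎

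### 4) Proof of Proposition 2

In both cases, take $w=\omega_n/(2E^+)$.

For fan-out $m=o(\omega_n)$, let $W_i=\{j:i\in F_j\}$. By (13), the probability that $|X_{W_i}|>w$, averaged over $i$, is $O(m/w)=o(1)$. By (15), the average of $K(S,i)$ is at most $me^{-\omega_n}$. Lemma 2 with $V=U_i$ thus applies to all but a vanishing fraction of the pairs $(s,i)$. It replaces $Y_{W_i}$ by independent noise at an average cost $o(1)$. The distortion is therefore at least $D(0)-o(1)$.

For a recurrent decoder of memory $\mu=o(\omega_n)$, choose a group size $g$ with $\mu+1=o(g)$ and $g=o(\omega_n)$. Let $W_\ell$ be the union of the segments read during group $\ell$, and let $\Sigma_\ell$ be the state on entering that group. The sets $W_\ell$ are disjoint. As before, the average probability that $|X_{W_\ell}|>w$ vanishes, and the average divergence is $O(ge^{-\omega_n})$.

The state $\Sigma_\ell$ depends only on $S$ and on outputs outside $W_\ell$. We may thus apply Lemma 2 with $V=(U_i,\Sigma_\ell)$, for which $|\mathcal V|=e^{o(\omega_n)}$. At an average cost $o(1)$, each $\widehat U_i$ in group $\ell$ becomes a function of $(S,\Sigma_\ell)$. This pair carries at most $\mu$ nats about the $g$ symbols of the group. The distortion is therefore at least $D(\mu/g)-o(1)$, which tends to $D(0)$. ∎

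## Appendix B: Converse Proof for Lossless Frames

Suppose that $\rho E^-<\Delta'<\Delta$ and that arbitrarily small distortions are attainable. A diagonal argument gives one code sequence with vanishing distortion.

Choose a key and a full frame uniformly at random. By (15) and Markov's inequality, with probability $1-o(1)$ the frame has divergence $K\le e^{-m\Delta'}$ and expected distortion $o(1)$. By (13), one such choice also has expected weight at most $(\rho+o(1))m$. Fix this choice. Let $U^m$, $X\sim\nu$ and $Y$ be its source, input and output.

*The weight concentrates.* Suppose that, for some $\eta>0$, the event $\mathcal E=\{|X|\le(\rho-\eta)m\}$ has probability at least $\eta$ along a subsequence. By the law of large numbers,
$$H(U^m|\mathcal E)\ge\mathbb E[-\ln P_U^{\otimes m}(U^m)\,|\,\mathcal E]-\ln(1/\eta)=mH(U)-o(m).$$
The distortion given $\mathcal E$ also vanishes. Fano's inequality then gives $I(U^m;Y|\mathcal E)\ge m\rho d_Y-o(m)$, which contradicts (14). Together with the bound on $\mathbb E|X|$, this shows that $|X|/m\to\rho$ in probability.

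*The input is nearly determined.* Fano's inequality and (14) give
$$I(X;Y|U^m)=I(X;Y)-I(U^m;Y)=o(m).$$
Let $\iota(p)$ be the mutual information of the receiver's channel with a Bernoulli($p$) input. It is concave and vanishes at $0$ and $1$, and $\iota(1/2)>0$. With $p_j=\Pr(X_j=1|U^m,Y^{j-1})$,
$$I(X;Y|U^m)=\sum_j\mathbb E\,\iota(p_j)\ge2\iota(1/2)\sum_j\mathbb E\min(p_j,1-p_j).$$
The word $\{j:p_j>1/2\}$, which is a function of $(U^m,Y)$, thus differs from $X$ in $o(m)$ positions on average.

Let $X'$ be a conditionally independent copy of $X$ given $(U^m,Y)$. Then
$$\mathbb E|X\triangle X'|=o(m),\qquad I(X;X')\le I(X;U^m,Y)\le m\rho d_Y+o(m). \tag{18}$$

*The warden sees the overlaps.* Put $\psi(\tau)=\ln\mathbb E_{Q_1}\lambda^\tau$, and choose $\tau\in(0,1]$ with $\tau d_Y-\psi(\tau)=E^-$. Optimality gives $\psi'(\tau)\le d_Y$, with equality if $\tau<1$. For $\tilde Q\propto Q_1\lambda^\tau$, the quantities in Lemma 1 satisfy
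$$\mathbb D(\tilde Q\|Q_1)=\tau\psi'(\tau)-\psi(\tau)\le E^-,$$
$$\tilde a=(1-\tau)\psi'(\tau)+\psi(\tau)=d_Y-E^-.$$

Let $\eta_n\to0$ slowly enough that, with probability tending to one,
$$\big||X|-\rho m\big|\le\eta_nm,\qquad |X\triangle X'|\le\eta_nm. \tag{19}$$
Apply Lemma 1 with $w=(\rho+2\eta_n)m$ and $\beta=wE^-+\eta_nmd_Z$. Every pair satisfying (19) has $|x'|\le w$ and $|x\cap x'|=\rho m+o(m)$, and it satisfies (10). Since $\Delta'>\rho E^-$, the first bound in (9) gives $\nu(\mathcal G^c)\to0$.

Let $\mathcal F$ be the set of pairs that satisfy (19) and have $x\in\mathcal G$. Then $\Pr((X,X')\in\mathcal F)\to1$. By data processing,
$$I(X;X')\ge\Pr\big((X,X')\in\mathcal F\big)\ln\frac1{(\nu\times\nu)(\mathcal F)}-\ln2.$$
With (18), this gives $(\nu\times\nu)(\mathcal F)\ge e^{-m\rho d_Y-o(m)}$. The second bound in (9) now yields
$$K\ge e^{-m\rho d_Y+m\rho\tilde a-o(m)}=e^{-m\rho E^--o(m)}.$$
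This contradicts $K\le e^{-m\Delta'}$. ∎
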